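# Three Hadamard-Diagonal Blocks Are Exactly 4/d Away from a Uniform Rotation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structured Orthogonal Random Features (SORF) use the product $HD_1HD_2HD_3$ of Walsh-Hadamard and random sign matrices as a fast substitute for a uniformly random orthogonal matrix. This substitution has so far been justified one application at a time. We determine its error for all square-integrable statistics at once. For every sufficiently large $d=2^n$, the averaging operator of $k\ge2$ Hadamard-Diagonal blocks on $L^2(O(d))$ differs from Haar averaging by exactly $(2/\sqrt d)^{k-1}$ in operator norm. For SORF this is $4/d$, and a quartic polynomial attains it. Statistics orthogonal to the polynomials of degree at most $4s$ have error $O_s(d^{-s-1})$. It follows that SORF imitates a uniform rotation for any given statistic and almost all orientations of the data. We also obtain variance and concentration bounds for arbitrary random features, and orthogonal designs of every order.

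## 1 Introduction

Random rotations are a basic tool in kernel approximation, hashing and quantization. Applying a uniform (Haar) element of the orthogonal group $O(d)$ to a vector takes $O(d^2)$ time. A common replacement is

$$W_k=HD_1HD_2\cdots HD_k,$$

where $d=2^n$, $H$ is the normalized Walsh-Hadamard matrix, and the $D_i$ are independent diagonal matrices of uniform signs. It takes $O(kd\log d)$ time.

Yu et al. [1] showed that Haar rotations reduce the variance of random Fourier features [2]. They found experimentally that $W_3$ performs equally well, called the resulting method SORF, and suggested that the same structure should work well beyond kernel approximation. We study this general suggestion.

Formally, fix a data set $X$ and any procedure that starts by rotating it. A score of the procedure, such as a kernel estimate, its squared error or the indicator of a hash collision, is a function $f$ on $O(d)$. With a Haar rotation the expected score is $\mu(f)=\int f(U)\,dU$, however the data are oriented. With $W_k$, and the data in orientation $UX$, it is

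$$T_kf(U)=\mathbb E f(W_kU).$$

The worst discrepancy over all statistics is

$$\lambda_k(d)=\sup_{f\in L^2(O(d))\ \text{nonconstant}}\frac{\|T_kf-\mu(f)\|_2}{\|f-\mu(f)\|_2}.$$

The norms average over the orientation $U$. Some averaging is unavoidable in a statement about all statistics, since $W_k$ takes finitely many values. Two things make $\lambda_k(d)$ hard to bound:

- The function $f$ has no smoothness and no bound on its degree. It may oscillate at scales far below the spacing of the values of $W_k$.
- Spectral gap theorems for finitely supported measures handle such functions, but their constants depend on the dimension.

We prove that $\lambda_k(d)=(2/\sqrt d)^{k-1}$ for all large $d$. Section 3 states this result and reduces it to a bound on statistics of high degree, which is proved in Section 4. Section 5 gives applications, two of which hold for every orientation of the data. The threshold on $d$ is an absolute constant that we do not compute.

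## 2 Related Works

Randomized Hadamard transforms have been analyzed for dimension reduction [3], restricted isometries [4], inner product estimation [5] and kernel approximation [1, 6, 7]. More recent work treats quantization [8] and subspace embeddings [9], and compares two blocks with a uniform rotation [10]. The three-block product was used for hashing in [11]. These works concern particular statistics or metrics, usually for a fixed input, and do not bound $\lambda_k(d)$.

The closest result for this architecture is due to Nakata et al. [12]. They alternate diagonal matrices of continuous complex phases in two Fourier-related bases. For three diagonals, their bound on the $t$-th moment operator is of order $t^2(t!)^2/d$, which is informative for $t=O(\log d/\log\log d)$. For random quantum circuits, gaps independent of $t$ were obtained up to $t$ of order $\sqrt d$ in [13].

Some walks with continuous steps are understood in all degrees. The gap of Kac's walk is known exactly and is also attained by a quartic [14, 15]. Baer and Haah [16] proved a dimension-independent gap for random Pauli rotations, including an orthogonal version, and Dong and Fan [17] studied the extremal representations.

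For discrete steps with algebraic entries, Bourgain and Gamburd [18] and Benoist and de Saxcé [19] proved a gap in each fixed dimension. Bourgain [20] obtained a gap of inverse polynomial size in $d$ for certain local generators. We know of no earlier bound on $\lambda_k(d)$, for fixed $k$, that stays away from $1$ as $d$ grows.

| Random matrix | Steps | Degrees covered | Norm on mean-zero functions |
|---|---|---|---|
| Kac rotation [14, 15] | continuous | all | $1-\Theta(1/d)$ |
| Pauli rotation [16] | continuous | all | at most $1-c$ |
| Algebraic generators [18, 19] | discrete | all | below $1$, not uniformly in $d$ |
| Three phase diagonals [12] | continuous | $t$-th moments | $O(t^2(t!)^2/d)$ |
| **SORF (this paper)** | **discrete** | **all** | **$4/d$ for large $d$** |

*Table 1: Spectral bounds for random walks on orthogonal and unitary groups.*

Our proof applies [19] in bounded dimension. It also borrows three ideas: passing from spectral bounds to relative-error designs [21], bounding an event by a low-degree polynomial [22], and using the Casimir operator to detect vectors moved by circle subgroups [23].

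## 3 The Spectrum of Hadamard-Diagonal Products

Throughout, $d=2^n$, coordinates are indexed by $\mathbb F_2^n$, and $H_{xy}=d^{-1/2}(-1)^{x\cdot y}$.

**Theorem 1.** *There is an absolute constant $d_0$ such that for all $d\ge d_0$ and $k\ge2$,*

$$\lambda_k(d)=\left(2/\sqrt d\right)^{k-1}.$$

*The supremum is attained by a quartic polynomial in one column of $U$. Moreover, $\lambda_k(d)<1$ for every $d\ge8$ and $k\ge 2$.*

Let $\pi$ be an irreducible unitary representation of $O(d)$. Its *degree* is the least $t$ for which $\pi$ occurs in $(\mathbb C^d)^{\otimes t}$. The polynomials of degree at most $t$ on $O(d)$ are spanned by the matrix coefficients of the representations of degree at most $t$. For a random sign matrix $D$, define

$$P=\mathbb E\,\pi(D),\qquad Q=\pi(H)P\pi(H),\qquad A=P\pi(H)P,\qquad \theta(\pi)=\|A\|^2.$$

The operators $P$ and $Q$ are orthogonal projections. Their ranges are the vectors fixed by all matrices $D$ and by all matrices $HDH$, respectively. The operator $A$ is self-adjoint and $A^2=PQP$. For $k\ge2$ we have $\mathbb E\,\pi(W_k)=\pi(H)A^{k-1}$. By the Peter-Weyl theorem,

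$$\|\mathbb E\,\pi(W_k)\|=\theta(\pi)^{(k-1)/2},\qquad \lambda_k(d)=\sup_{\deg\pi\ge1}\theta(\pi)^{(k-1)/2}.\tag{1}$$

The lowest degrees can be computed directly.

**Lemma 1** (Appendix A.2). *For $d\ge4$, the maximum of $\theta(\pi)$ over $1\le\deg\pi\le4$ is $4/d$. Some nonzero mean-zero quartic $f$ in one column of $U$ satisfies $\|T_kf\|_2=(2/\sqrt d)^{k-1}\|f\|_2$ for all $k\ge 2$.*

The main work is a bound that is uniform over the infinitely many remaining representations.

**Theorem 2.** *For every integer $s\ge1$ there is a constant $C_s$ such that, for every $d$ and every irreducible $\pi$ with $\deg\pi>4(s-1)$,*

$$\theta(\pi)\le C_s\,d^{-s}.$$

*Proof of Theorem 1.* Theorem 2 with $s=2$ gives $\theta(\pi)\le C_2d^{-2}$ whenever $\deg\pi>4$. For large $d$ this is less than $4/d$, so the first two claims follow from (1) and Lemma 1. The last claim is proved at the end of Appendix B.1. ∎

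## 4 Statistics of High Degree

We now prove Theorem 2. Constants depend only on their subscripts and may change from line to line. In each lemma, "large $d$" refers to a threshold that depends only on the parameter fixed at the start of the lemma, and never on $\pi$. We write $\tau$ for the normalized trace on the space of $\pi$.

A counting argument handles each fixed degree.

**Lemma 2** (Appendix A.3). *Let $\deg\pi=t\ge1$. If $t$ is odd then $P=0$. If $t$ is even then $\theta(\pi)\le C_t\,d^{-\lceil t/4\rceil}$.*

The constant $C_t$ makes this bound useless for large $t$. However, low-degree information still constrains the eigenvectors of $A$ in every representation. Call an operator $M\succeq0$ on the space of $\pi$ a *test of degree $T$* if, for every $v$, the function

$$U\mapsto\langle\pi(U)v,M\pi(U)v\rangle$$

agrees on $O(d)$ with a polynomial of degree at most $T$. For a unit vector $v$, its Haar mean is $\tau(M)$ by Schur's lemma.

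**Lemma 3.** *Fix $T$ and let $d$ be large. Let $\pi$ be irreducible, and let $v$ be a unit eigenvector of $A$ with eigenvalue $\pm\sqrt{\theta(\pi)}$. Every test $M$ of degree $T$ satisfies*

$$\theta(\pi)^{17}\,\langle v,Mv\rangle\le2\tau(M).$$

*Proof.* A polynomial $p$ of degree at most $T$ has the expansion

$$p(U)=\sum_{\deg\psi\le T}\dim\psi\;\operatorname{tr}\big(\hat p(\psi)\psi(U)\big),\qquad \hat p(\psi)=\int p(U)\psi(U)^*\,dU.$$

Here $\|\hat p(\psi)\|\le\mu(|p|)$. The dimensions of the representations of degree $t$ sum to at most $d^t$. Hence every random orthogonal matrix $Z$ satisfies

$$|\mathbb E\,p(Z)-\mu(p)|\le\mu(|p|)\sum_{t=1}^Td^{2t}\max_{\deg\psi=t}\|\mathbb E\,\psi(Z)\|.\tag{2}$$

Take $Z=HW_{18}$. By (1) and Lemma 2, the $t$-th term of the sum is at most $C_td^{2t-17t/8}=C_td^{-t/8}$. So for large $d$, every nonnegative $p$ satisfies $\mathbb E\,p(Z)\le2\mu(p)$.

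We have $\mathbb E\,\pi(Z)=A^{17}$, and the quadratic form of $M$ is convex. Therefore

$$\theta(\pi)^{17}\langle v,Mv\rangle=\langle A^{17}v,MA^{17}v\rangle\le\mathbb E\langle\pi(Z)v,M\pi(Z)v\rangle\le2\tau(M).\qquad∎$$

The exponent $17$ does not depend on $T$. We can therefore overcome it with tests whose trace is an arbitrarily large negative power of $d$. When the degree of $\pi$ is well below $d$, such a test dominates $P$ itself.

**Lemma 4** (Appendix A.4). *Fix $\ell\ge1$ and let $d$ be large. If $t=\deg\pi\ge2\ell$, there is a test $M\succeq P$ of degree $4\ell$ with $\tau(M)\le C_\ell(t/d)^\ell$.*

For larger degrees we first pass from sign invariance to invariance under continuous rotations. Call a pair of distinct coordinates an *edge*, and put $r=\lfloor\sqrt d/2\rfloor$. For a set $\mathcal E$ of $r$ disjoint edges, let $K_{\mathcal E}$ be the projection onto the vectors fixed by all rotations in these $r$ coordinate planes.

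**Lemma 5** (Appendix B). *Fix $s\ge1$ and let $d$ be large. For every $\pi$ and every unit vector $v=Pv$, there is a set $\mathcal E$ of $r$ disjoint edges with*

$$\langle v,Qv\rangle\le C_sd^{-s}+\langle v,K_{\mathcal E}v\rangle.$$

**Lemma 6** (Appendix C). *Fix a power of two $q$ and let $d$ be large. Let $\pi$ be irreducible, with $P\ne0$ and $\deg\pi\ge d^{7/8}$. For every set $\mathcal E$ of $r$ disjoint edges, there is a test $M\succeq K_{\mathcal E}$ of degree $8q$ with $\tau(M)\le C_qd^{-q/4}$.*

*Proof of Theorem 2.* Write $\theta=\theta(\pi)$ and $t=\deg\pi$. Since $\theta\le1$, we may assume that $d$ is large in terms of $s$. We may also assume $\theta>0$. The vector $v$ of Lemma 3 then satisfies $Pv=v$ and $\langle v,Qv\rangle=\theta$. Put $\ell=136s$.

If $t<2\ell$, apply Lemma 2, noting that $\lceil t/4\rceil\ge s$.

If $2\ell\le t\le d^{7/8}$, the test of Lemma 4 has $\langle v,Mv\rangle\ge1$. Lemma 3 gives $\theta^{17}\le C_sd^{-\ell/8}=C_sd^{-17s}$.

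If $t>d^{7/8}$, let $q$ be the least power of two with $q\ge72s$. Lemmas 5, 6 and 3 give

$$\theta\le C_sd^{-s}+C_s\,\theta^{-17}d^{-18s}.$$

One of the two terms on the right is at least $\theta/2$. In either case $\theta\le C_sd^{-s}$. ∎

## 5 Applications to Random Features and Other Statistics

The corollaries below are proved in Appendix D. The first concerns SORF as it is used in practice, applied to data in a typical orientation.

**Corollary 1.** *Let $d\ge d_0$.*

*(a) For all $\eta,a>0$ and every $f\in L^2(O(d))$, the bound*

$$|\mathbb Ef(W_3U)-\mu(f)|\le d^{-1+\eta}\,\|f-\mu(f)\|_2$$

*holds outside a set of orientations $U$ of measure at most $C_{\eta,a}d^{-a}$.*

*(b) Suppose $f$ takes at most $B$ values, and $k\ge 2$. On average over $U$, the total variation distance between the law of $f(W_kU)$ given $U$ and the Haar law of $f$ is at most $\frac12\sqrt B\,(2/\sqrt d)^{k-1}$.*

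The exceptional set in (a) is small enough for a union bound over polynomially many statistics. For example, these can be the estimates, squared errors and tail events of all pairs in a data set of polynomial size. The nonlinearity is arbitrary, so the same statement covers cosine features, sign features and cross-polytope hashes.

When many blocks of features are needed, one dense rotation removes the condition on the orientation.

**Corollary 2.** *Let $d\ge d_0$. Let $U_1$ be Haar distributed, and obtain $U_{j+1}$ by multiplying $U_j$ on the left by a fresh copy of $W_3$. For every real $f\in L^2(O(d))$, the average $\bar f=\frac1m\sum_{j=1}^mf(U_j)$ has mean $\mu(f)$ and*

$$\operatorname{Var}(\bar f)\le\frac{d+4}{d-4}\cdot\frac{\|f-\mu(f)\|_2^2}{m}.$$

*If $0\le f\le1$, then $\Pr(|\bar f-\mu(f)|\ge\varepsilon)\le2\exp\left(-2m\varepsilon^2\,\frac{d-4}{d+4}\right)$.*

Up to the factor $(d+4)/(d-4)$, these are the variance and the Hoeffding exponent of $m$ independent Haar rotations. They hold for every data set. Computing $U_1x,\dots,U_mx$ takes $O(d^2+md\log d)$ time instead of $O(md^2)$.

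For polynomial statistics, no dense rotation and no averaging are needed.

**Corollary 3.** *Fix $\eta>0$ and let $d$ be large in terms of $\eta$. For all integers $t\ge1$ and $b\ge0$, all $k\ge18+\lceil\eta t\rceil+b$, and every polynomial $p$ of degree at most $t$,*

$$|\mathbb E\,p(W_k)-\mu(p)|\le(2/\sqrt d)^{\,b}\,\mu(|p|).$$

Thus signs and Hadamard matrices give approximate orthogonal $t$-designs with relative error, with no upper limit on $t$ in terms of $d$.

## 6 Conclusions

In large dimension, each Hadamard-Diagonal block after the first multiplies the operator-norm distance to Haar measure by exactly $2/\sqrt d$. In this norm, no statistic separates SORF from a uniform rotation better than a quartic polynomial does. The theorem does not give tail bounds for three blocks on a prescribed input, because it averages over orientations. We also leave open whether its formula holds for every $d\ge8$.

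## Appendix A: Computations in Tensor Powers

### A.1 Notation

The standard basis of $(\mathbb C^d)^{\otimes t}$ is indexed by words of length $t$ over $\mathbb F_2^n$. A word is *even* if every symbol occurs in it an even number of times. On this space, $P$ projects onto the span of the even words.

Let $\Delta$ be the projection of $(\mathbb C^d)^{\otimes2}$ onto the span of the words $xx$. For a family $\gamma$ of disjoint pairs of positions, let $\Delta_\gamma$ apply $\Delta$ to each pair.

Contracting two positions is an $O(d)$-equivariant map to $(\mathbb C^d)^{\otimes(t-2)}$. A tensor is *traceless* if all its contractions vanish. If $\deg\pi=t$, we realize $\pi$ as a subspace of $(\mathbb C^d)^{\otimes t}$. By minimality of $t$, this subspace consists of traceless tensors.

### A.2 Proof of Lemma 1

In odd degree $P=0$, because the sign matrix $-I$ acts as $-1$. Every representation of degree $2$ or $4$ occurs in $(\mathbb C^d)^{\otimes4}$. It therefore suffices to diagonalize $A=PH^{\otimes4}P$.

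An even word of length four is either constant or has one of the three types $xxyy$, $xyxy$, $xyyx$, with difference $a=x+y\ne0$. The entry of $H^{\otimes4}$ between two even words is $d^{-2}$ if one is constant or both have the same type. It is $d^{-2}(-1)^{a\cdot b}$ if they have different types and differences $a,b$.

Let $u_0$ be the normalized sum of the $d$ constant words. Let $u_{\alpha,a}$ be the normalized sum of the $d$ words of type $\alpha$ and difference $a$. Then $A$ vanishes on the orthogonal complement of these vectors. Among them, all entries of $A$ involving $u_0$ equal $1/d$, and

$$\langle u_{\alpha,a},Au_{\beta,b}\rangle=\begin{cases}1/d,&\alpha=\beta,\\(-1)^{a\cdot b}/d,&\alpha\ne\beta.\end{cases}$$

The space $\Phi=\{\varphi\in\mathbb C^d:\varphi(0)=0,\ \sum_a\varphi(a)=0\}$ is nonzero and invariant under $H$. On $\mathbb C^3\otimes\Phi$, the operator $A$ acts as $(J-I)\otimes d^{-1/2}H$, where $J$ is the $3\times3$ all-ones matrix. Its eigenvalues there have absolute values $2/\sqrt d$ and $1/\sqrt d$.

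The remaining space is spanned by $u_0$ and the three vectors $\sum_au_{\alpha,a}$. The trace of $A$ on it is $3(d-1)/d+1/d=3-2/d$. It contains the three-dimensional space of $O(d)$-invariant tensors, on which $A$ is the identity. The last eigenvalue is thus $-2/d$. This proves the first claim.

For the second, let $\varphi\in\Phi$ be a real eigenvector of $H$, and put $F_\varphi(z)=\sum_{x,y}\varphi(x+y)z_x^2z_y^2$. This is a nonzero quartic with mean zero on the sphere. Expanding in the signs gives

$$\mathbb E\,(HDz)_x^2(HDz)_y^2=d^{-2}\Big(\|z\|^4+2\sum_{i\ne j}(-1)^{(x+y)\cdot(i+j)}z_i^2z_j^2\Big).$$

Hence $\mathbb EF_\varphi(HDz)=\frac2{\sqrt d}F_{H\varphi}(z)=\pm\frac2{\sqrt d}F_\varphi(z)$. Take $f(U)=F_\varphi(HUe_0)$. Since $F_\varphi$ is unchanged by sign flips, $T_kf(U)=\pm(2/\sqrt d)^{k-1}F_\varphi(Ue_0)$. ∎

### A.3 Proof of Lemma 2

Odd degrees were treated above, so let $t=2\ell$. We bound $\langle v,Qv\rangle$ for a traceless unit tensor $v=Pv$.

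Every even word is constant on the pairs of some perfect matching $\gamma$ of its positions. Hence $P\preceq\sum_\gamma\Delta_\gamma$, and

$$Q\preceq\sum_\gamma H^{\otimes t}\Delta_\gamma H^{\otimes t}.$$

The entry of $H^{\otimes2}\Delta H^{\otimes2}$ between $xx'$ and $yy'$ is $1/d$ if $x+x'=y+y'$, and is zero otherwise. Write this matrix as $F_0+F$, where $F_0$ keeps the entries with $x+x'=0$. The matrix $F_0$ factors through a contraction, so it annihilates $v$ on any pair of positions. After reordering positions, each $\gamma$ therefore contributes at most $\|PF^{\otimes\ell}P\|$.

This matrix is symmetric with nonnegative entries, so its norm is at most its largest row sum. A nonzero row is indexed by a word whose $\ell$ pairs have nonzero differences $b_1,\dots,b_\ell$. Its sum is $d^{-\ell}$ times the number of $(y_1,\dots,y_\ell)$ for which the word

$$(y_1,\ y_1+b_1,\ \dots,\ y_\ell,\ y_\ell+b_\ell)$$

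is even.

Join $i$ and $j$ when the sets $\{y_i,y_i+b_i\}$ and $\{y_j,y_j+b_j\}$ meet. The word is even and all $b_i\ne0$, so this graph has no isolated vertex. It thus has at most $\lfloor\ell/2\rfloor$ components. For a given graph, one $y_i$ in each component has $d$ possible values. Every other one has at most four, once a neighbor is known. The count is at most $C_\ell d^{\lfloor\ell/2\rfloor}$, and so $\theta(\pi)\le C_\ell d^{-\lceil\ell/2\rceil}$. ∎

### A.4 Proof of Lemma 4

In an even word, pair the first position with another position that carries the same symbol. Delete both, and continue until $\ell$ pairs are formed. The family of pairs lies in a fixed collection $\mathcal G$ of at most $t^\ell$ families. Thus $P\preceq\sum_{\gamma\in\mathcal G}\Delta_\gamma$.

Let $M$ be the compression of this sum to the space of $\pi$. In $\langle U^{\otimes t}v,\Delta_\gamma U^{\otimes t}v\rangle$, the factors of $U$ outside $\gamma$ cancel. So $M$ is a test of degree $4\ell$, and $M\succeq P$.

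It remains to prove $\int\|\Delta_\gamma U^{\otimes t}v\|^2dU\le C_\ell d^{-\ell}\|v\|^2$ for traceless $v$. Drop the factors of $U$ outside $\gamma$ and fix the symbols in those positions. This reduces the claim to a traceless tensor $u$ of order $2\ell$. The range of $\Delta^{\otimes\ell}$ is spanned by $d^\ell$ basis tensors $w$, so it suffices to show

$$\int|\langle w,U^{\otimes2\ell}u\rangle|^2\,dU\le C_\ell d^{-2\ell}\|u\|^2.\tag{3}$$

The left side is the inner product of $u\otimes\bar u$ with the projection of $w\otimes w$ onto the $O(d)$-invariant tensors. By the first fundamental theorem [24], the invariants are spanned by tensors $\Omega_\beta$ indexed by the perfect matchings $\beta$ of $4\ell$ positions. Here $\Omega_\beta$ is the sum of all words constant on the pairs of $\beta$.

Their Gram matrix is $d^{2\ell}(I+O_\ell(1/d))$, and $\langle w\otimes w,\Omega_\beta\rangle\in\{0,1\}$. For large $d$, the projection is therefore $\sum_\beta c_\beta\Omega_\beta$ with $|c_\beta|\le C_\ell d^{-2\ell}$.

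If $\beta$ pairs two positions within one factor of $u\otimes\bar u$, then $\langle\Omega_\beta,u\otimes\bar u\rangle=0$ by tracelessness. Otherwise this inner product has modulus at most $\|u\|^2$, by Cauchy-Schwarz. This proves (3). ∎

## Appendix B: From Signs to Rotations

### B.1 A gap in bounded dimension

We use the following case of the theorem of Benoist and de Saxcé [19].

*Let $m\ge5$, and let $\Sigma\subset SO(m)$ be a finite symmetric set of matrices with algebraic entries that generates a dense subgroup. There is $\kappa>0$ such that, in every finite-dimensional unitary representation of $SO(m)$ without nonzero fixed vectors, each unit vector is moved a distance at least $\kappa$ by some element of $\Sigma$.*

**Lemma 7.** *Let $m\ge5$, and let $g\in O(m)$ be symmetric with rational entries. Suppose that its diagonal entries lie in $(1/2,1)$ and that the graph of its nonzero off-diagonal entries is connected. There is $\rho(g)<1$ such that $\|P\pi(g)P\|\le\rho(g)$ in every finite-dimensional unitary representation $\pi$ of $O(m)$ without nonzero fixed vectors. Here $P$ averages over the group $\mathcal D$ of $m\times m$ sign matrices.*

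*Proof.* Let $\Gamma$ be generated by $\mathcal D$ and $g\mathcal Dg$, and let $\mathfrak h$ be the Lie algebra of its closure. Write $a\wedge b=ab^T-ba^T$.

The group $\Gamma$ contains the reflections with normals $e_x$ and $ge_x$. Their product is a plane rotation through an angle $\phi$ with $2\cos\phi=4g_{xx}^2-2$. If this rotation had finite order, $4g_{xx}^2$ would be a rational algebraic integer, and hence an integer. But it is the square of a rational number and lies in $(1,4)$. So the order is infinite, and

$$e_x\wedge ge_x=\sum_{y\ne x}g_{yx}\,e_x\wedge e_y\in\mathfrak h.$$

Conjugation by $\mathcal D$ preserves $\mathfrak h$, and acts on the lines spanned by the $e_x\wedge e_y$ through distinct characters. Thus $e_x\wedge e_y\in\mathfrak h$ whenever $g_{yx}\ne0$. By connectedness these elements generate $\mathfrak{so}(m)$.

It follows that $\Gamma\cap SO(m)$ is dense in $SO(m)$. It has index two in $\Gamma$, so it has a finite symmetric generating set $\Sigma$. Let $\kappa$ be given by the cited theorem. Let $w$ bound the lengths of the elements of $\Sigma$ as words in $\mathcal D\cup g\mathcal Dg$.

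Let $u$ and $u'$ be unit vectors fixed by $\mathcal D$ and by $g\mathcal Dg$, respectively. Reflections act as $-1$ on the $SO(m)$-fixed vectors of $\pi$, so $u$ is orthogonal to those vectors. Each element of $\mathcal D\cup g\mathcal Dg$ moves $u$ by at most $2\|u-u'\|$. Hence $\kappa\le2w\|u-u'\|$. Multiplying $u'$ by a phase gives $|\langle u,u'\rangle|\le1-\kappa^2/(8w^2)$. Finally, $\pi(g)$ maps $\mathcal D$-fixed vectors to $g\mathcal Dg$-fixed vectors, which proves the lemma. ∎

For $d\ge8$, Lemma 7 applies to $g=H(I-2e_0e_0^T)H$, whose diagonal entries are $1-2/d$ and whose other entries are $-2/d$. Since $Q\preceq(I+\pi(g))/2$, every nontrivial irreducible $\pi$ has $\theta(\pi)\le(1+\rho(g))/2$. This proves the last claim of Theorem 1.

### B.2 Proof of Lemma 5

Put $h=\max(s,3)$. For a subspace $Y\subset\mathbb F_2^n$ of codimension $h$, let $f_Y$ equal $-1$ on $Y$ and $1$ elsewhere. Put $g_Y=H\operatorname{diag}(f_Y)H$. There are at least $2^{h(n-h)}$ such subspaces.

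Let $G$ be the average of $\pi(g_Y)$ over all $Y$. It is self-adjoint and acts as the identity on the range of $Q$, so $Q\preceq G^2$. Separating the terms $Y=Y'$ in $G^2$ gives

$$\langle v,Qv\rangle\le2^{h^2}d^{-h}+\max_{Y\ne Y'}|\langle v,\pi(g_Yg_{Y'})v\rangle|.\tag{4}$$

Fix a maximizing pair, and write $g=g_Yg_{Y'}$ and $f=f_Yf_{Y'}$. Then $g_{xy}=\hat f(x+y)$, where $\hat f(a)=d^{-1}\sum_\xi f(\xi)(-1)^{a\cdot\xi}$. The symmetric difference of $Y$ and $Y'$ has density strictly between $0$ and $2^{1-h}\le1/4$. Therefore $1/2<\hat f(0)<1$.

Let $V$ be the span of the support of $\hat f$, and let $m=|V|$. The function $f$ is constant on cosets of $Y\cap Y'$. Hence $m\le4^h$, and all values of $\hat f$ lie in $4^{-h}\mathbb Z$. It is also constant on the $m$ cosets of $V^\perp$, so $\hat f(0)\in1-\frac2m\mathbb Z$. This forces $m\ge8$.

The matrix $g$ is block diagonal along the cosets of $V$. The graph of each block is connected, because the support of $\hat f$ spans $V$. So each block satisfies the hypotheses of Lemma 7. For given $h$, only finitely many matrices can occur as blocks. One constant $\rho=\rho_h\in(0,1)$ thus serves for all of them, whatever $d$ is.

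For a coset $b$, let $O(b)\subset O(d)$ be the orthogonal group of its coordinates, and let $g_b\in O(b)$ be the corresponding block. Let $P_b$ and $R_b$ be the averages of $\pi$ over the sign matrices in $O(b)$ and over all of $O(b)$, respectively. Operators belonging to different cosets commute, and

$$P\pi(g)P=\prod_bP_b\pi(g_b)P_b.$$

Each factor is self-adjoint. It is the identity on the range of $R_b$, and by Lemma 7 it has norm at most $\rho$ on the orthogonal complement. Simultaneous diagonalization gives

$$\pm P\pi(g)P\preceq\prod_b\big(\rho I+(1-\rho)R_b\big)=\mathbb E_S\prod_{b\in S}R_b,$$

where $S$ contains each coset independently with probability $1-\rho$.

There are at least $d/4^h$ cosets. By Chernoff's bound, $\Pr(|S|<r)\le e^{-c_hd}$ for large $d$, with $c_h>0$. If $|S|\ge r$, choose one edge in each of $r$ cosets of $S$. The resulting set $\mathcal E$ satisfies $\prod_{b\in S}R_b\preceq K_{\mathcal E}$. Since $v=Pv$,

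$$|\langle v,\pi(g)v\rangle|\le e^{-c_hd}+\max_{\mathcal E}\langle v,K_{\mathcal E}v\rangle.$$

Together with (4), this proves the lemma. ∎

## Appendix C: Proof of Lemma 6

### C.1 The Casimir operator

For an edge $e=\{x,y\}$, let $L_e=i\,\mathrm d\pi(e_x\wedge e_y)$ be the self-adjoint generator of rotations in its plane, with either orientation. Generators of disjoint edges commute. Since $\pi$ is irreducible, the Casimir operator is a scalar:

$$\sum_eL_e^2=\binom d2\sigma^2I.\tag{5}$$

We use the classification of the representations of $O(d)$ for even $d$ [24]. It provides a partition $\nu_1\ge\dots\ge\nu_{d/2}\ge0$, of size $|\nu|$, such that $\pi$ or $\pi\otimes\det$ occurs in $(\mathbb C^d)^{\otimes|\nu|}$ and the scalar in (5) equals $\sum_j\nu_j(\nu_j+d-2j)$. By Chebyshev's sum inequality,

$$\binom d2\sigma^2\ge\sum_{j\le d/2}\nu_j(d+1-2j)\ge\frac{d\,|\nu|}2.$$

We claim that $|\nu|\ge\min(\deg\pi,d)$. This is clear if $\pi$ occurs in $(\mathbb C^d)^{\otimes|\nu|}$. Otherwise $\pi\otimes\det$ occurs there. Since $P\ne0$, some nonzero tensor is then multiplied by $\det D$ under every sign matrix $D$. Each word in its support contains every symbol an odd number of times, so $|\nu|\ge d$.

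Under the hypotheses of Lemma 6, we conclude that

$$\sigma^2\ge|\nu|/d\ge d^{-1/8}.\tag{6}$$

We also use two elementary facts. Any two ordered lists of $j$ disjoint edges differ by a permutation matrix, so the traces considered below do not depend on the list. Two independent uniform edges meet with probability at most $4/d$, so $j\le r$ independent uniform edges are disjoint with probability at least $1/2$.

### C.2 Moments of one generator

**Lemma 8.** *Fix a power of two $p$ and let $d$ be large. Then $\tau\big((I+L_e^2)^p\big)\le C_p(1+\sigma^2)^p$.*

*Proof.* Take $p$ disjoint edges, with generators $L_1,\dots,L_p$, and put $B_i=I+L_i^2$. We first show that for every integer $a\ge1$,

$$\tau(B_1^{2a}Z)\le C_a\,\tau(B_1^aB_2^aZ)\tag{7}$$

whenever $Z\succeq0$ commutes with the copy of $SO(4)$ on the first two edges.

Decomposing under this $SO(4)$, it suffices to prove (7) with $Z=I$ in each of its irreducible representations. Because $\mathfrak{so}(4)=\mathfrak{su}(2)\oplus\mathfrak{su}(2)$, such a representation is given by two spins $j,j'$. Under the normalized trace, $(L_1,L_2)$ has the law of $(\alpha+\beta,\alpha-\beta)$. Here $\alpha$ and $\beta$ are independent and uniform on $\{-j,-j+1,\dots,j\}$ and $\{-j',-j'+1,\dots,j'\}$.

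By symmetry assume $j\ge j'$. Then $B_1\le1+4j^2$. If $j<3$, (7) follows from $B_1B_2\ge1$. Now let $j\ge3$. For each $\beta$, at most $j/2+2$ of the $2j+1$ values of $\alpha$ lie within $j/8$ of $\beta$ or $-\beta$. Thus $B_1B_2\ge(j/8)^4$ with probability at least $1/2$, and (7) follows again.

Apply (7) repeatedly. Each time, split one factor using a fresh edge, and let $Z$ be the product of the other factors. This yields

$$\tau(B_1^p)\le C_p\,\tau(B_1B_2\cdots B_p).$$

For $j\le p$ independent uniform edges $f_1,\dots,f_j$, repeated use of (5) gives

$$\mathbb E\,\tau\big((L_{f_1}\cdots L_{f_j})^*(L_{f_1}\cdots L_{f_j})\big)=\sigma^{2j}.$$

The trace is always nonnegative, and it equals $\tau(L_1^2\cdots L_j^2)$ when the edges are disjoint. So $\tau(L_1^2\cdots L_j^2)\le2\sigma^{2j}$. Expanding the product gives $\tau(B_1\cdots B_p)\le2(1+\sigma^2)^p$. ∎

### C.3 The test

Define

$$N=\sum_{e\in\mathcal E}L_e^2,\qquad M=\Big(I-\frac N{r\sigma^2}\Big)^{2q}.$$

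The operator $M$ is positive semidefinite and acts as the identity on the range of $K_{\mathcal E}$. Hence $M\succeq K_{\mathcal E}$. The identity $\pi(U)^*\,\mathrm d\pi(X)\,\pi(U)=\mathrm d\pi(U^TXU)$ shows that each conjugated generator is quadratic in $U$. So $M$ is a test of degree $8q$.

Let $f_1,\dots,f_r$ be independent uniform edges, and put $X_i=L_{f_i}^2-\sigma^2I$. These random operators are independent, and they have mean zero by (5). The quantity $\tau\big((\sum_iX_i)^{2q}\big)$ is nonnegative, and it equals $\tau\big((N-r\sigma^2I)^{2q}\big)$ when the edges are disjoint. Therefore

$$\tau\big((N-r\sigma^2I)^{2q}\big)\le2\sum_{i_1,\dots,i_{2q}}\mathbb E\,\tau(X_{i_1}\cdots X_{i_{2q}}).$$

A term vanishes if some index occurs exactly once, which leaves at most $C_qr^q$ terms. By Hölder's inequality for traces and Lemma 8 with $p=2q$, each has modulus at most $C_q(1+\sigma^2)^{2q}$. Using (6),

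$$\tau(M)\le C_q\,r^{-q}(1+\sigma^{-2})^{2q}\le C_q\,d^{-q/2}d^{q/4}=C_q\,d^{-q/4}.\qquad∎$$

## Appendix D: Proofs of the Corollaries

**Corollary 1.** We first recall that polynomials $p$ of degree at most $T$ on $O(d)$ satisfy

$$\|p\|_q\le C_{q,T}\|p\|_2\qquad(2\le q<\infty).\tag{8}$$

Indeed, give $SO(d)$ the metric in which the $e_x\wedge e_y$ are orthonormal. Its Ricci curvature is $(d-2)/2$. By Bakry-Émery hypercontractivity [25], the heat semigroup at time $C_q/d$ is a contraction from $L^2$ to $L^q$. On polynomials of degree at most $T$, the eigenvalues of the Laplacian have modulus at most $T(T+d)$. This gives (8) on each of the two components of $O(d)$.

For (a), normalize so that $\mu(f)=0$ and $\|f\|_2=1$. Write $f=f_0+f_1$, where $f_0$ is the projection of $f$ onto the polynomials of degree at most $4s$. Theorem 2 and (1) give $\|T_3f_1\|_2\le C_sd^{-s-1}$. The function $T_3f_0$ is a polynomial of degree at most $4s$, so Theorem 1 and (8) give $\|T_3f_0\|_q\le C_{q,s}/d$. By Markov's inequality, the set where $|T_3f|>d^{-1+\eta}$ has measure at most $C_{q,s}(d^{-\eta q}+d^{-2s})$. Choose $q\ge\max(2,a/\eta)$ and $s\ge a/2$.

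For (b), apply Theorem 1 to the indicators of the values of $f$, which have Haar probabilities $p_1,\dots,p_B$. The mean total variation distance is at most $\frac12\lambda_k(d)\sum_j\sqrt{p_j}\le\frac12\lambda_k(d)\sqrt B$. ∎

**Corollary 2.** The sequence $(U_j)$ is a stationary Markov chain with transition operator $T_3$. On mean-zero functions this operator has norm $\lambda=4/d$. The covariance at lag $j$ is therefore at most $\lambda^j\|f-\mu(f)\|_2^2$. Summing over lags gives the variance bound.

By Hoeffding's inequality for stationary Markov chains [26], for $0\le f\le1$ the centered sum $\sum_j(f(U_j)-\mu(f))$ is sub-Gaussian with variance proxy $\frac{1+\lambda}{1-\lambda}\cdot\frac m4$. This gives the tail bound. ∎

**Corollary 3.** Apply (2) with $Z=W_k$. By (1) and Theorem 1, the last $b$ blocks contribute a factor of at most $(2/\sqrt d)^b$ in every nontrivial representation. It remains to check that

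$$\sum_{u=1}^td^{2u}\max_{\deg\pi=u}\theta(\pi)^{(17+\lceil\eta t\rceil)/2}\le1.$$

Put $s=\lceil6/\eta\rceil$. By Lemma 2, the terms with $u\le4s$ sum to at most $C_sd^{-1/8}$. For $u>4s$ and large $d$, Theorem 2 gives $\theta(\pi)\le d^{-s}$. Those terms sum to at most $2d^{2t}d^{-3t}\le2/d$. The total is at most $1$ once $d$ is large in terms of $\eta$. ∎
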